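\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\title[Sparse random lower triangular matrices]{The Jordan form of sparse random lower triangular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the macroscale Jordan form of an $N\times N$ lower triangular matrix whose entries are nonzero independently with probability $\delta$, where $\delta\to0$ and $\delta N\to\infty$. The field and the values of the nonzero entries may be prescribed arbitrarily in advance. We show that the Young diagram of the Jordan blocks at the eigenvalue zero has a universal limit shape, which we compute from a delay differential equation. If $(\log N)/N\ll\delta\ll1/\log N$, then almost surely the kernel has dimension $(1+o(1))\pi^2/(6\delta)$ and the largest such block has size $(1+o(1))e\delta N$. The constant $\pi^2/6$ is that of the random assignment problem.
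\end{abstract}
\maketitle

\section{Introduction}

The theorem of Logan--Shepp and Vershik--Kerov says that the Young diagram attached to a large random permutation has a deterministic shape \cite{LS,VK}. A nilpotent matrix also has a Young diagram, whose rows are the sizes of its Jordan blocks. Kirillov \cite{Ki} raised the problem of describing this diagram for a random triangular matrix.

Borodin \cite{Bo} solved the problem for uniform strictly triangular matrices over $\F_q$, where the $i$th block takes up a fraction $(1-q^{-1})q^{1-i}$ of the dimension. The number of blocks, which is the nullity, was studied by Van Peski \cite{VP} for the uniform law and by M\'esz\'aros \cite{Me} for other fixed laws over $\F_p$. These results concern dense matrices over finite fields.

Our starting point is an example of Pascoe and Yadav \cite{PY}. They take a lower triangular matrix whose entries equal $1/(\delta N)$ with probability $\delta=N^{-d}$ and vanish otherwise. For $d<1$ they show that it converges, in a weak operator sense, to the Volterra operator $Vf(x)=\int_0^xf$. The operator $V$ is the continuous analogue of one Jordan block: it is injective and its invariant subspaces form a chain \cite{Do}. The expectation of the random matrix is also similar to one Jordan block. Weak convergence does not say how many singular values of the random matrix vanish, or how this one block breaks up. We answer both questions.

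Let $\F$ be any field and let $0<\delta\le1/2$. Throughout,
$$
X_N=\begin{bmatrix}
a_{11}\eta_{11}&0&\ldots&0\\
a_{21}\eta_{21}&a_{22}\eta_{22}&\ldots&0\\
\vdots&\vdots&\ddots&\vdots\\
a_{N1}\eta_{N1}&a_{N2}\eta_{N2}&\ldots&a_{NN}\eta_{NN}
\end{bmatrix},
$$
where the $\eta_{ij}$ are iid Bernoulli$(\delta)$ variables and the $a_{ij}\in\F$ are deterministic, with $a_{ij}\ne0$ for $j<i$. The field, the $a_{ij}$ and $\delta$ may depend on $N$. \emph{All our estimates are uniform in $\F$ and $(a_{ij})$.} By conditioning, they therefore cover iid entries with any law that gives mass $1-\delta$ to zero.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the sizes of the Jordan blocks of $X_N$ at the eigenvalue $0$, padded with zeros. The other eigenvalues have expected total multiplicity at most $\delta N$. The boundary of the rescaled Young diagram is
$$g_N(s)=\delta\cdot\#\{i:\lambda_i>s\delta N\},\qquad s\ge0.$$
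We first describe its limit.

\begin{thm}[The limit curve]\label{curve}
For every $\theta>1/e$ there is exactly one $C^1$ function $G=G_\theta:\R\to[0,1]$ with $G(-\infty)=1$, $G(\infty)=0$ and
\begin{equation}\label{dde}
G'(y)=-G(y)\,G(-y)\,\bigl(1-G(y+\theta)\bigr).
\end{equation}
Put $g(0)=\pi^2/6$, put $g(s)=0$ for $s\ge e$, and for $0<s<e$ put
\begin{equation}\label{gdef}
g(s)=\int_\R G_\theta(y)\bigl(1-G_\theta(\theta-y)\bigr)\log\frac1{G_\theta(y)}\,dy,\qquad\theta=\frac1s.
\end{equation}
Then $g$ is continuous and nonincreasing on $[0,\infty)$, is positive on $[0,e)$, and has integral $1$.
\end{thm}

\begin{thm}[Limit shape]\label{shape}
For every $\eps>0$ there is $c>0$ such that, whenever $\delta\le c$ and $\delta N\ge1/c$,
$$P\Bigl(\sup_{s\ge\eps}|g_N(s)-g(s)|>\eps\Bigr)\le e^{-c\delta N}.$$
\end{thm}

A limit shape gives only lower bounds for the first column and the first row of a diagram. The next theorem gives conditions under which these bounds are attained.

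\begin{thm}[Nullity and largest block]\label{ends}
Let $\delta\to0$ and $\delta N\to\infty$.
\begin{enumerate}
\item If $\delta\log N\to0$, then $\delta\dim\ker X_N\to\pi^2/6$ in probability. The convergence is almost sure if also $\delta N/\log N\to\infty$.
\item If $\delta N/\log N\to\infty$, then $\lambda_1/(\delta N)\to e$ almost surely.
\end{enumerate}
\end{thm}

Almost sure statements hold for any coupling of the $X_N$. For instance, for $0<d<1$ the matrix of Pascoe and Yadav almost surely has
$$\Bigl(\frac{\pi^2}6+o(1)\Bigr)N^d$$
singular values equal to zero, and $\lambda_1=(e+o(1))N^{1-d}$. The corresponding $0$--$1$ matrix over $\F_2$ has the same asymptotic nullity and the same shape. Over $\F_2$, the nullity law fails once $\delta\log N$ exceeds a constant; see Section \ref{sharp}.

The support of $X_N$ is a Barak--Erd\H os random digraph; see \cite{FKMR} for a survey. Gansner \cite{Ga} expressed the Jordan form of a \emph{generic} matrix supported on an acyclic digraph in terms of disjoint paths. For generic entries, the constant $e$ is therefore Newman's constant for the longest path \cite{Ne}. To treat many paths at once, we observe that they locally solve a random assignment problem in which all diagonal costs equal $\theta$. The case $\theta=\infty$ is the usual assignment problem, whose value $\pi^2/6$ was predicted by M\'ezard and Parisi and proved by Aldous \cite{Al}. Our analysis adapts W\"astlund's method of penalizing unmatched vertices \cite{Wa}. Equation \eqref{dde} is a directed relative of a distributional equation that Aldous \cite{Al2} derived heuristically for mean field paths.

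The entries of $X_N$ are not generic, so different systems of paths can cancel. For matrices with boundedly many nonzero entries per row on average, the rank is known in many models up to an error $o(N)$, over every field \cite{CEGHR,HMZ}. From that work we borrow the idea of a small random perturbation, called pinning. Here we must control powers $X_N^\ell$ with $\ell$ of order $\delta N$, and we need the rank with error $o(1/\delta)$. We do this by first bounding the cancellation in windows of length $O(1/\delta)$ and then joining the windows algebraically.

We construct the limit curve in Section \ref{s2} and prove Theorem \ref{shape} in Section \ref{s3}. The last section treats the nullity and the largest block.

\section{The limit curve}\label{s2}

For an $n\times n$ matrix $A$ with block sizes $\lambda_i$ at $0$, an integer $k\ge0$ and a real $\ell\ge0$, let
$$R_k(A)=\sum_{i>k}\lambda_i,\qquad D_\ell(A)=\sum_i\min(\lambda_i,\ell).$$
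These satisfy
\begin{equation}\label{dual}
D_\ell=\min_k\,(R_k+k\ell),\qquad R_k=\max_{\ell\in\mathbb Z_{\ge0}}(D_\ell-k\ell).
\end{equation}
Over $\cO=\F[[t]]$, the Smith form of $A-t$ has diagonal entries $t^{\lambda_i}$. Hence, for $k\le n$, \emph{$R_k(A)$ is the least valuation of a minor of $A-t$ of size $n-k$.} Here valuation means order of vanishing at $t=0$.

Let $\Gamma_n$ be the digraph on $\{1,\dots,n\}$ with an edge $j\to i$ when $j<i$ and $\eta_{ij}=1$. A \textbf{path system} is a family of vertex-disjoint directed paths, where a single vertex counts as a path. Let $r_k(n)$ be the least number of vertices left uncovered by a system of at most $k$ paths, and let $d_\ell(n)=\min_k(r_k(n)+k\ell)$. When $k\le n$ we may use exactly $k$ paths, by splitting paths or adding single vertices.

Form a bipartite graph $H_n$ on vertices $i^-$ (rows) and $i^+$ (columns). It has an \textbf{ordinary} edge $j^+i^-$ for each $j\to i$, and a \textbf{diagonal} edge $i^+i^-$ for each $i$. Matchings of size $n-k$ correspond to systems of exactly $k$ paths, with the diagonal edges marking the uncovered vertices. We begin with a form of Gansner's theorem.

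\begin{lemma}\label{gansner}
We have $r_k(n)=\max_{\ell\in\mathbb Z_{\ge0}}(d_\ell(n)-k\ell)$, and
$$R_k(X_N)\ge r_k(N)-\sum_i\eta_{ii}.$$
\end{lemma}

\begin{proof}
The nonzero terms of a minor of $X_N-t$ of size $N-k$ correspond to systems of $k$ paths. Each uncovered vertex $i$ with $\eta_{ii}=0$ contributes a factor $t$. This gives the inequality. For the strictly triangular matrix with independent indeterminates on the edges of $\Gamma_n$, distinct terms of a minor cannot cancel. That matrix has $R_k=r_k(n)$, and \eqref{dual} gives the identity.
\end{proof}

Fix $\theta,M>0$ with $\theta\ne2M$. Give the ordinary edge $j^+i^-$ the cost $\delta(i-j)$, give each diagonal edge the cost $\theta$, and charge $M$ for each unmatched vertex. Let $c_n$ be the least cost of a matching in $H_n$. Equivalently,
\begin{equation}\label{cost}
c_n=\min_{\text{path systems}}\Bigl(\theta\,\#\{\text{uncovered vertices}\}+\sum_{\text{paths }p}(2M+\delta\sigma_p)\Bigr),
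\end{equation}
where $\sigma_p$ is the last vertex of $p$ minus the first.

Let $(\xi_j)$ be a Poisson process of rate one on $(0,\infty)$. Given the laws of two variables $Y,Z$ with values in $[-M,M]$, define two new such laws by
\begin{equation}\label{map}
Y^*=\min\Bigl(M,\min_j(\xi_j-Z^{(j)})\Bigr),\qquad Z^*=\min(Y^*,\theta-Y).
\end{equation}
The $Z^{(j)}$ are copies of $Z$, and all inputs are independent. Note that
\begin{equation}\label{poisson}
P(Y^*\ge y)=\exp\bigl(-E(Z+y)_+\bigr)\qquad(y\le M).
\end{equation}
In particular, $Y^*$ has exactly one atom, which is at $M$.

\begin{lemma}\label{fixed}
The map \eqref{map} has a unique fixed point, and its iterates converge to that point from every starting pair. At the fixed point, $\operatorname{ess\,inf}Y=-M$.
\end{lemma}

\begin{proof}
The map is weakly continuous and reverses stochastic order. Starting from $Y=Z=M$, the even iterates decrease to a pair $(Y_1,Z_1)$, and the odd iterates increase to a pair $(Y_2,Z_2)$ below it. The map exchanges these pairs. Every other sequence of iterates is sandwiched between these two sequences, so it suffices to show that the pairs coincide.

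Take the four variables independent. In the expression of $Z_1$ as a minimum given by \eqref{map}, there are almost surely no ties, because $\theta\ne2M$. The term $\theta-Y_2$ is the smallest with probability $P(Y_1+Y_2>\theta)$. By the Mecke formula, one of the Poisson terms is the smallest with probability
$$\int_0^\infty P(\xi-Z_2<Z_1)\,d\xi=E(Z_1+Z_2)_+.$$
Both expressions are symmetric in the indices. So $P(Z_1=M)=P(Z_2=M)$, that is,
\begin{equation}\label{balance}
P(Y_1=M)P(Y_2<\theta-M)=P(Y_2=M)P(Y_1<\theta-M).
\end{equation}
If $b=\operatorname{ess\,inf}Y_2$, then $b=-\operatorname{ess\,sup}Z_1=\max(-M,b-\theta)$, so $b=-M$. Thus both factors on the left of \eqref{balance} are positive. Each is at least the corresponding factor on the right, so $P(Y_1=M)=P(Y_2=M)$. By \eqref{poisson}, $EZ_1=EZ_2$. Since $Z_1$ and $Z_2$ are stochastically ordered, they have the same law, and then so do $Y_1$ and $Y_2$.
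\end{proof}

From now on $Y,Z$ have the fixed point laws, and primes denote independent copies.

\begin{lemma}\label{local}
As $\delta\to0$ and $\delta n\to\infty$, $Ec_n/n$ converges to
$$A_M(\theta)=\theta P(Y+Y'>\theta)+\tfrac12E(Z+Z')_+^2+2MP(Z=M).$$
Moreover, for positive $\theta'\neq 2M$,
\begin{equation}\label{super}
A_M(\theta')\le A_M(\theta)+(\theta'-\theta)P(Y+Y'>\theta).
\end{equation}
\end{lemma}

\begin{proof}
Discard the ordinary edges of cost greater than $2M$, since no optimal matching uses them. For a subgraph $H$, let $c(H)$ be the optimal cost and let $\gamma(v,H)=c(H)-c(H-v)$. Writing $\xi_{vw}$ for the edge costs, we have
\begin{equation}\label{cavity}
\gamma(v,H)=\min\Bigl(M,\min_{w\sim v}\bigl(\xi_{vw}-\gamma(w,H-v)\bigr)\Bigr).
\end{equation}
An optimal matching treats $v$ according to a minimizing term. Also $|\gamma|\le M$.

Let $v$ be a uniformly chosen row vertex, and explore its ball of fixed radius $r$. With probability tending to one, the exploration closes no cycle and stays at distance more than $2M/\delta$ from $1$ and $n$. The costs of the new ordinary edges at the explored vertices converge to independent Poisson processes of rate one on $(0,2M]$. Each vertex also has one new diagonal edge, unless it was reached through its diagonal edge.

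Unroll \eqref{cavity} on this tree. Each $\gamma(w,H_n-v)$ lies between the two values obtained by putting all inputs at depth $r$ equal to $M$, or all equal to $-M$. These bounds depend only on the subtree at $w$, and their limiting laws are iterates of \eqref{map}. They are ordered, so by Lemma \ref{fixed} their difference tends to zero in $L^1$ as $r\to\infty$. Hence the terms of \eqref{cavity} converge jointly in law to $M$, $\theta-Y'$ and the $\xi_j-Z^{(j)}$, among which there are no ties.

There are equally many unmatched rows and columns, so we may charge $2M$ to each unmatched row and the cost of each edge to its row. The expected charge at $v$ converges to
$$2MP(Z=M)+\theta P(Y+Y'>\theta)+\int_0^\infty\xi P(\xi<Z+Z')\,d\xi=A_M(\theta).$$
Using the same matching when the diagonal cost is $\theta'$ gives \eqref{super}.
\end{proof}

By \eqref{cost}, $A_M(\theta)$ is nondecreasing in both parameters and is at most $\theta$. Define $\Psi(0)=0$ and, for $s>0$ and $x\ge0$,
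$$\Psi(s)=\lim_{M\to\infty}sA_M(1/s),\qquad\Phi(x)=\sup_{s\ge0}\bigl(\Psi(s)-sx\bigr).$$
Again by \eqref{cost}, $\Psi$ is concave, nondecreasing and at most $1$. We will show that $\Psi'=g$.

Put $G(y)=P(Y>y)$ and $\phi=1-G$. By \eqref{poisson}, for almost every $|y|<M$,
$$-(\log G)'(y)=P(Z>-y)=G(-y)\phi(y+\theta).$$
So $G$ is $1$-Lipschitz on $(-M,M)$ and satisfies \eqref{dde} almost everywhere on that interval, with $G(-M)=1$.

\begin{lemma}\label{zeta}
As $s\downarrow0$, $\Psi(s)/s$ increases to $\pi^2/6$.
\end{lemma}

\begin{proof}
By monotonicity the limit is $\sup_{M,\theta}A_M(\theta)=\lim_MA_M(3M)$. For $\theta=3M$ we have $Z=Y$ and $G'(y)=-G(y)G(-y)$, which is solved as in \cite{Wa}. The sum $G(y)+G(-y)$ is constant and equals $1+q$, where $q=P(Y=M)$. Hence
$$G(y)=\frac{1+q}{1+e^{(1+q)y}}\quad(|y|<M),\qquad q=e^{-(1+q)M}.$$
So $Mq\to0$, and $Z$ converges, with uniform exponential tails, to the logistic law. That law is symmetric with variance $\pi^2/3$. Therefore $A_M(3M)\to\frac14\cdot\frac{2\pi^2}3$.
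\end{proof}

The number $e$ enters through a classical oscillation argument for delay equations; compare \cite{GL}.

\begin{lemma}\label{tails}
If $\theta>1/e$, then $P(|Y|\ge y)\le Ce^{-cy}$ for all $y\ge0$ and all large $M$. The constants are locally uniform in $\theta$.
\end{lemma}

\begin{proof}
For $0\le y<M$, equation \eqref{dde} gives
\begin{equation}\label{left}
\begin{split}
\phi(-y)&=\int_y^MG(z)G(-z)\phi(\theta-z)\,dz\\
&\le\int_y^MG(z)G(-z)\phi(\theta+z)\,dz\le G(y).
\end{split}
\end{equation}
So $G(0)\ge1/2$, and it suffices to bound the right tail.

Choose $p<1$ with $ep\theta>1$, and an integer $n\ge1$ with $(ep\theta)^n>4/(p\theta)^2$. Fix $y_0>n\theta$ and let $M>y_0$. We claim that $G(y_0)^2<p$. Otherwise $\phi'(y)\ge p\,\phi(y+\theta)$ almost everywhere on $[-y_0,y_0]$, where $\phi>0$ by Lemma \ref{fixed}. The ratio $\rho(y)=\phi(y+\theta)/\phi(y)\ge1$ then satisfies
$$\log\rho(y)\ge p\int_y^{y+\theta}\rho(z)\,dz\qquad(-y_0\le y\le y_0-\theta).$$
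Applying this $n$ times, together with $e^u\ge eu$, gives $\rho(0)\ge(ep\theta)^n$. On the other hand, integrating $\phi'$ over $[y-\theta/2,y]$ gives $\phi(y)\ge\frac{p\theta}2\phi(y+\theta/2)$ for $y=0$ and $y=\theta/2$. So $\rho(0)\le4/(p\theta)^2$, a contradiction.

It follows that $-(\log G)'\ge(1-\sqrt p)/2$ on $(y_0,M)$.
\end{proof}

\begin{lemma}\label{unique}
Equation \eqref{dde} has at most one $C^1$ solution $G:\R\to[0,1]$ with $G(-\infty)=1$ and $G(\infty)=0$.
\end{lemma}

\begin{proof}
A solution is nonincreasing, and it is positive because $G'\ge-G$. It is also less than $1$, since a last point $b$ with $G(b)=1$ would give $G'<0$ on $(b-\theta,b)$. The function $\Lambda=-\log G$ is $1$-Lipschitz and $\Lambda'(\infty)=1$, so $G$ decays exponentially. Since \eqref{left} holds with $M=\infty$, the function $1-\Lambda'$ is integrable at $+\infty$. Thus $\Lambda(y)-y$ is bounded on every right half-line.

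We compare two solutions $G_1,G_2$ by sliding. Choose $y_0$ so that $G_i(y_0)\le\frac12\le G_i(-y_0)$ and $\int_{y_0}^\infty G_i\le\frac12$ for $i=1,2$. For $c\ge0$ put
$$\Delta(y)=\Lambda_2(y)-\Lambda_1(y+c),\qquad\widetilde\Delta(y)=\Lambda_1(y)-\Lambda_2(y+c).$$
Call $c$ \emph{good} if both functions are nonpositive on $\R$. We have $\Delta(-\infty)=0$ and
\begin{equation}\label{slide}
\Delta'(y)=G_2(-y)\phi_2(y+\theta)-G_1(-y-c)\phi_1(y+c+\theta).
\end{equation}

We claim that $c$ is good as soon as both functions are nonpositive on $[-y_0,\infty)$. For $y\le-y_0$ we then have $G_2(-y)\le G_1(-y-c)$. Indeed, this is the hypothesis on $\widetilde\Delta$ if $-y-c\ge-y_0$, and otherwise the two sides are separated by $\frac12$. So $\Delta'(y)\le G_2(-y)\Delta(y+\theta)_+$ for $y\le-y_0$. Integrating gives $\sup\Delta_+\le\frac12\sup\Delta_+<\infty$, whence $\Delta\le0$. The same argument applies to $\widetilde\Delta$.

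By the claim, all large $c$ are good. Let $c$ be the least good number, and suppose that $c>0$. In \eqref{slide}, each factor of the first product is at most the corresponding factor of the second. So $\Delta$ is nonincreasing, and likewise $\widetilde\Delta$. If both were negative at $-y_0$, the claim and the Lipschitz bound would make a smaller $c$ good. We may therefore assume that $\Delta=0$ on a half-line $(-\infty,b]$.

On that half-line the corresponding factors in \eqref{slide} agree, so $\Delta=0$ on $(-\infty,b+\theta]$. Iterating, $\Delta=0$ on $\R$ and the factors agree everywhere. Hence $G_1(u+c)=G_2(u)=G_1(u-c)$ for all $u$, which is impossible. So $c=0$ and $G_1=G_2$.
\end{proof}

We now return to path systems.

\begin{lemma}\label{window}
Let $L,x,\ell>0$, $m=\lfloor L/\delta\rfloor$ and $k=\lfloor x/\delta\rfloor$. Then
\begin{gather*}
\limsup_{\delta\to0}\frac{Ed_\ell(m)}m\le\Psi(\ell/L),\qquad
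\limsup_{\delta\to0}\frac{Er_k(m)}m\le\Phi(x),\\
\liminf_{L\to\infty}\,\liminf_{\delta\to0}\frac{Er_k(m)}m\ge\Phi(x).
\end{gather*}
\end{lemma}

\begin{proof}
Put $s=\ell/L$, $\theta=1/s$ and $n=\lceil\delta^{-2}\rceil$, and take $2M>\max(L,\theta)$. Consider an optimal system in \eqref{cost}, with $u$ uncovered vertices. Restrict it to each of the $n-m+1$ intervals of length $m$. A path $p$ meets at most $\sigma_p+m$ of them, each time in a path. So the sum of $d_\ell$ over these intervals is at most
$$mu+\ell\sum_p(\sigma_p+m)\le\frac L\delta\,s\,c_n.$$
The first inequality follows from Lemma \ref{local}.

Changing the edges that enter one vertex changes $d_\ell(m)$ by at most $\ell$. So its variance is at most $m\ell^2$, by the Efron--Stein inequality. Since $d_\ell(m)\le m$, the maximum in Lemma \ref{gansner} involves only the boundedly many integers $\ell\le m/k$. Thus $Er_k(m)\le\max_{\ell\le m/k}(Ed_\ell(m)-k\ell)+o(m)$, which gives the second inequality.

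Finally, for any $s>0$ and $\theta=1/s$, \eqref{cost} gives
$$sc_m\le(1+2M/L)\bigl(r_k(m)+ksL\bigr).$$
By Lemma \ref{local}, the iterated lower limit is at least $sA_M(1/s)-sx$. Now take the supremum over $M$ and $s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{curve}}]
Let $\theta=1/s>1/e$. By Lemma \ref{tails} and the Arzel\`a--Ascoli theorem, the functions $P(Y>y)$ have subsequential limits as $M\to\infty$, and these solve \eqref{dde} with the stated boundary values. By Lemma \ref{unique} the solution $G_\theta$ is unique. The same compactness argument shows that it depends continuously on $\theta$.

Let $Y$ now have tail function $G_\theta$, and let $Z=\min(Y,\theta-Y')$. By \eqref{dde}, $\int_{-y}^\infty P(Z>z)\,dz=-\log G_\theta(y)$. Hence
$$\tfrac12E(Z+Z')_+^2=\iint_{y+z>0}P(Z>y)P(Z>z)\,dy\,dz=g(s).$$
So $g$ is positive on $(0,e)$, and it is continuous there by the uniform tail bounds. These bounds also let us pass to the limit in Lemma \ref{local}. We obtain
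$$\Psi(s')\le P(Y+Y'>\theta)+s'g(s)\qquad(s'>0),$$
with equality at $s'=s$. A concave function with a continuous choice of supergradient is differentiable, so $\Psi'=g$ on $(0,e)$. Thus $g$ is nonincreasing there, and $g(0+)=\pi^2/6$ by Lemma \ref{zeta}.

It remains to examine $s=e$. Let $0<x<1/e$ and $0<\alpha<1$. Take $m,k$ as in Lemma \ref{window}, and let $v=\lceil\alpha m\rceil$. The expected number of systems of $k$ paths covering exactly $v$ vertices of $\Gamma_m$ is at most
$$\binom mv\frac{k^v}{k!}\delta^{v-k}=\exp\Bigl(m\Bigl[\mathsf h(\alpha)+\alpha\log x+\frac xL\log\frac ex+o(1)\Bigr]\Bigr),$$
where $\mathsf h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)<\alpha\log(e/\alpha)$. Because this inequality is strict, the bracket is negative for some $\alpha<ex$ and all large $L$. For large $L$ we have $v\ge k$, so a system covering more vertices can be trimmed to cover exactly $v$. Lemma \ref{window} now gives
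\begin{equation}\label{first}
\Phi(x)>1-ex\qquad(0<x<1/e).
\end{equation}
Letting $x\to0$ shows that $\Psi(\infty)=1$. If $g(e-)>0$, then for small $x$ the supremum defining $\Phi(x)$ can be restricted to $s\ge e$. This gives $\Phi(x)\le1-ex$, contradicting \eqref{first}. So $g(e-)=0$, and by concavity $\Psi=1$ on $[e,\infty)$. In summary,
\begin{equation}\label{psi}
\Psi(s)=\int_0^sg\quad(s\ge0),\qquad\int_0^eg=1.\qedhere
\end{equation}
\end{proof}

\section{Convergence to the limit shape}\label{s3}

For an $m\times n$ matrix $B$ over $\cO$, let $\coker B=\cO^m/B\cO^n$. If $B$ has a nonzero minor of size $m$, then $\dim_\F\coker B$ is the least valuation of such a minor. For an integer $\ell\ge1$, put
$$\cok_\ell B=\dim_\F\bigl(\coker B/t^\ell\coker B\bigr).$$
This number does not change when the field is extended. The following lemma bounds the effect of cancellation. It allows an arbitrary background matrix $C$, which will later carry the influence of the earlier rows of $X_N$.

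\begin{lemma}\label{cancel}
Let $C$ be a deterministic $m\times n$ matrix over $\cO$. Obtain $B$ from $C$ by adding $a_{ij}\eta_{ij}$ at each position of a fixed set, where $a_{ij}\in\F\setminus\{0\}$. Obtain $\widehat B$ in the same way, with independent indeterminates $z_{ij}$ in place of the $a_{ij}$. Then
$$E\cok_\ell B\le E\cok_\ell\widehat B+2\ell(m+n)\sqrt\delta.$$
\end{lemma}

\begin{proof}
Adjoin the $z_{ij}$ to $\F$ and work modulo $t^\ell$. Independently replace each $a_{ij}$ by $z_{ij}$ with probability $u$, and delete each column with probability $\tau$. Let $f(u,\tau)$ be the expected dimension of the resulting cokernel.

For an element $v$ of a module, let $\ord v$ be the least $h\ge0$ with $t^hv=0$. Let $o_i\in[0,\ell]$ be the order of the basis vector $e_i$ in the cokernel. Let $\nabla_{ij}\ge0$ be the value of $o_i$ with column $j$ deleted, minus its value with column $j$ kept. Differentiating the product measure gives
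$$\partial_\tau Eo_i=\sum_jE\nabla_{ij}.$$

Similarly, $-\partial_uf$ is the sum over positions $(i,j)$ of the expected gain in dimension when $z_{ij}$ is changed to $a_{ij}$. This gain is zero unless $\eta_{ij}=1$ and column $j$ is kept. In that case, let $Q$ be the quotient by the other kept columns, and let $b$ be column $j$ with $\eta_{ij}$ set to $0$. The gain is
$$\ord_Q(b+z_{ij}e_i)-\ord_Q(b+a_{ij}e_i).$$
If $\ord_Qb\ne\ord_Qe_i$, both terms equal the larger of these two orders. Otherwise the first term is at most $\ord_Qe_i$. The second is at least the order of $e_i$ in $Q/\langle b\rangle$, because $a_{ij}\ne0$. In either case the gain is at most $\nabla_{ij}^0$, the value of $\nabla_{ij}$ with $\eta_{ij}$ set to $0$.

The variable $\nabla^0_{ij}$ is independent of $\eta_{ij}$, and $E\nabla_{ij}\ge(1-\delta)E\nabla^0_{ij}$. Therefore
$$-\partial_uf\le\frac\delta{1-\delta}\sum_{i,j}E\nabla_{ij}\le2\delta\sum_i\partial_\tau Eo_i.$$
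Integrating over $0\le u\le1$ and $0\le\tau\le\sqrt\delta$ gives
$$\int_0^{\sqrt\delta}\bigl(f(0,\tau)-f(1,\tau)\bigr)\,d\tau\le2\delta m\ell.$$
Since $f(0,\tau)\ge f(0,0)$ and $f(1,\tau)\le f(1,0)+\tau n\ell$, the lemma follows.
\end{proof}

When $\ell$ is of order $\delta N$, the error in Lemma \ref{cancel} can be far larger than $N$. We will instead apply it with bounded $\ell$, one window at a time. Let $X^{(n)}$ be the upper left $n\times n$ corner of $X_N$.

\begin{lemma}\label{glue}
Let $x,\eps>0$. There is $L$ such that the following holds for all sufficiently small $\delta$. Put $k=\lfloor x/\delta\rfloor$ and $m=\lfloor\sqrt L/\delta\rfloor+\lfloor L/\delta\rfloor$. For $k\le n\le N-m$,
$$R_k(X^{(n+m)})\le R_k(X^{(n)})+\Xi_n,$$
where $\Xi_n\in[0,m]$ is determined by $X^{(n+m)}$ and satisfies
$$E(\Xi_n\mid X^{(n)})\le(\Phi(x)+6\eps)m.$$
\end{lemma}

\begin{proof}
Write
$$X^{(n+m)}-t=\begin{bmatrix}B_0&0\\U&X'-t\end{bmatrix},\qquad B_0=X^{(n)}-t.$$
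As a function of $X^{(n)}$, choose sets $I,J$ of size $k$ such that $\det B_0[I^c,J^c]$ has the least possible valuation, namely $R_k(X^{(n)})$. By minimality and Cramer's rule,
$$S=B_0[I^c,J^c]^{-1}B_0[I^c,J]$$
has entries in $\cO$. Delete the rows $I$ of the large matrix and take the Schur complement of $B_0[I^c,J^c]$. The result is the $m\times(k+m)$ matrix
$$B=\bigl[\,U_J-U_{J^c}S\ \big|\ X'-t\,\bigr]$$
over $\cO$, where subscripts select columns. Any minor of $B$ of size $m$, multiplied by $\det B_0[I^c,J^c]$, is up to sign a minor of $X^{(n+m)}-t$ of size $n+m-k$. So we may take $\Xi_n=\dim\coker B$.

The module $\coker B$ is a quotient of $\coker(X'-t)$. Hence $\Xi_n\le m$, and for every integer $\ell\ge1$,
\begin{equation}\label{trunc}
\Xi_n\le\cok_\ell B+\rank(X')^\ell.
\end{equation}
The last rank is at most the number of paths with $\ell$ edges among the new vertices, plus $\ell$ times the number of nonzero diagonal entries of $X'$. Thus
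\begin{equation}\label{power}
E\rank(X')^\ell\le m\Bigl(\frac{(\delta m)^\ell}{\ell!}+\ell\delta\Bigr).
\end{equation}

Condition on $X^{(n)}$, on $U_{J^c}$ and on the diagonal of $X'$. Then Lemma \ref{cancel} applies to $B$, the random positions being those of $U_J$ and those below the diagonal of $X'$.

To bound $\cok_\ell\widehat B$, consider disjoint paths that start in $J$ and otherwise lie among the $m$ new vertices. Let $W$ be the set of new vertices that they cover. Take the minor of $\widehat B$ whose columns are the predecessors of the vertices of $W$, together with the new vertices outside $W$. In this minor, the monomial formed by the indeterminates on the paths has coefficient $\pm\prod_{i\notin W}(X'_{ii}-t)$. Hence
\begin{equation}\label{generic}
\cok_\ell\widehat B\le m-|W|.
\end{equation}

We now construct such paths. Call the first $m_0=\lfloor\sqrt L/\delta\rfloor$ new vertices the buffer. On the other $m_1=\lfloor L/\delta\rfloor$ vertices, choose a system of $k$ paths that covers as many vertices as possible. Examine the buffer vertices in turn. If one has an edge from an unused vertex of $J$ and an edge to the start of an unused path, choose one of each uniformly and join them through it.

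While at least $\eps k$ paths are unused, each trial succeeds with probability at least $p=(1-e^{-\eps x/2})^2$. Choose $L>\max(x,\eps^{-2})$ with $p\sqrt L>2x$. Then at most $\eps k$ paths remain unused, with probability tending to one as $\delta\to0$. The edges examined are independent of the chosen system, and the procedure is symmetric in its $k$ paths. So, given the system, each path remains unused with probability at most $2\eps$. By Lemma \ref{window}, for small $\delta$,
$$E(m-|W|)\le m_0+2\eps m_1+Er_k(m_1)\le(\Phi(x)+4\eps)m.$$

Finally, choose $\ell$ with $(L+\sqrt L)^\ell/\ell!\le\eps$. Combining \eqref{trunc}, \eqref{power}, \eqref{generic} and Lemma \ref{cancel} proves the lemma for small $\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{shape}}]
Fix $x,\eps'>0$ and let $k=\lfloor x/\delta\rfloor$. Throughout, $\delta$ is small and $\delta N$ is large in terms of $x$ and $\eps'$.

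Take $m$ from Lemma \ref{glue}, and choose $n_0\in[k,k+m)$ with $m\mid N-n_0$. Then $R_k(X^{(n_0)})\le n_0$. Apply the lemma at $n_0,n_0+m,\ldots$. The number of steps is of order $\delta N$, so Azuma's inequality gives
$$P\bigl(R_k(X_N)>(\Phi(x)+7\eps')N\bigr)\le e^{-c\delta N}.$$
For the lower bound, cut $\{1,\dots,N\}$ into intervals of length $\lfloor L/\delta\rfloor$, with $L$ large, and discard the remainder. By restricting paths, $r_k(N)$ is at least the sum of $r_k$ over these intervals. The summands are independent. Lemmas \ref{gansner} and \ref{window} and Hoeffding's inequality give
$$P\bigl(R_k(X_N)<(\Phi(x)-7\eps')N\bigr)\le e^{-c\delta N}.$$

By \eqref{psi}, $\Phi$ is Lipschitz, $\Phi(0)=1$, and $\Phi=0$ on $[\pi^2/6,\infty)$. Also $R_k/N$ is nonincreasing in $k$ and lies in $[0,1]$. Applying the two bounds at finitely many $x$ therefore makes $\sup_k|R_k(X_N)/N-\Phi(k\delta)|$ smaller than any prescribed constant, with probability at least $1-e^{-c\delta N}$. By \eqref{dual} and the identity $\Psi(s)=\min_{x\ge0}(\Phi(x)+sx)$, the same is true of
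\begin{equation}\label{Dconv}
\sup_{s\ge0}\bigl|N^{-1}D_{s\delta N}(X_N)-\Psi(s)\bigr|.
\end{equation}
The function $s\mapsto N^{-1}D_{s\delta N}(X_N)$ is concave with right derivative $g_N$, and $\Psi'=g$ is uniformly continuous. Bounding $g_N(s)$ between left and right difference quotients of a fixed small step finishes the proof.
\end{proof}

\subsection{Remarks on the limit shape}
\begin{enumerate}
\item Since $\dim\ker X_N^\ell=D_\ell(X_N)$, \eqref{Dconv} determines the ranks of the powers. If $\delta\to0$ and $\delta N\to\infty$, then in probability
$$N^{-1}\rank X_N^{\lfloor s\delta N\rfloor}\to\int_s^\infty g.$$
\item Theorem \ref{shape} puts no upper bound on $N$ in terms of $\delta$. It also applies when first $N\to\infty$ and then $\delta\to0$.
\end{enumerate}

\section{Asymptotic nullity and the largest block}\label{s4}

For an interval $W\subseteq\{1,\dots,N\}$, let $K(W)\subseteq\F^W$ be the kernel of $X_N[W,W]$, and let $\kappa(W)=\dim K(W)$. Let $\kappa^*(m)$ be the maximum of $\kappa(W)$ over intervals of length at most $m$. Triangularity gives two facts.
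\begin{itemize}
\item If $W_1$ is a final segment of $W$, then $K(W_1)$ is the space of vectors in $K(W)$ that vanish outside $W_1$.
\item Appending the next index $i$ to $W$ raises $\kappa$ by $0$ or $1$. It raises $\kappa$ exactly when row $i$ annihilates $K(W)$ and its diagonal entry is zero.
\end{itemize}
In particular, $\kappa$ is monotone under inclusion of intervals.

\begin{lemma}\label{base}
Let $L,\eps>0$ be fixed, and suppose that $\delta N\to\infty$ and $\delta\log N\to0$. For large $N$, with probability at least $1-N^{-2}$,
$$\kappa^*(\lfloor L/\delta\rfloor)\le(\pi^2/6+\eps)/\delta.$$
\end{lemma}

\begin{proof}
Let $|W|=m=\lfloor L/\delta\rfloor$. A path system in $W$ that attains $d_1$ has $m-d_1$ edges. With indeterminates below the diagonal, these edges give a nonzero minor of that size. Condition on the diagonal and apply Lemma \ref{cancel} with $\ell=1$. Together with Lemmas \ref{window} and \ref{zeta}, this gives
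$$\delta E\kappa(W)\le\delta Ed_1(m)+4L\sqrt\delta\le L\Psi(1/L)+o(1)\le\frac{\pi^2}6+o(1).$$
Changing one row changes $\kappa(W)$ by at most one. By McDiarmid's inequality, $\kappa(W)$ exceeds its mean by $\eps/(2\delta)$ with probability at most $e^{-\eps^2/(2L\delta)}\le N^{-3}$. Now sum over $W$.
\end{proof}

The next lemma shows that squaring the rescaled length of the window adds little to the nullity. The reason is that a large space of kernel vectors reaching far to the left must have large support, and a new row is then very unlikely to annihilate it.

\begin{lemma}\label{step}
There is an absolute constant $L_0$ with the following property. Suppose that $\delta\log N\le1$, $m<N$ and $L=\delta m\ge L_0$. Put $m'=\lceil Lm\rceil$ and
$$h=\Bigl\lceil\frac{L^{-1/4}}\delta+4\log_2L+\frac{4\log N}{\log L}\Bigr\rceil.$$
Then $\kappa^*(m')\le\kappa^*(m)+3h$ with probability at least $1-2N^{-3}$.
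\end{lemma}

\begin{proof}
The \textbf{support} of a subspace is the set of coordinates that do not vanish identically on it. We sample each row in two stages. First choose a set $S$ containing each position independently with probability $2\delta$. Then keep each position of $S$ with probability $1/2$.

Put $w=m/\sqrt L$. For an interval with $m<|W|\le m'$, write $W=W_0\sqcup W_1$, where $W_1$ consists of the last $m$ indices. Call $W$ \textbf{spread} if no subspace of $K(W)$ has a support $J$ with $|J|\le w$ and $|J\cap W_0|\ge h$.

\emph{Step 1: all these intervals are spread, with high probability.} Fix $W$ and such a set $J$. Begin with the vectors supported in $J$ and annihilated by the rows of $W_0$. Impose the $m$ rows of $W_1$ one at a time. If $J$ is the support of a subspace of $K(W)$, then the current space has support $J$ at every stage, and its dimension drops at most $w$ times.

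Suppose that the current space has support $J$. If the set $S$ of the next row contains some $j\in J\cap W_0$, then keeping and discarding $j$ give different functionals on this space. At most one of them is zero. So the dimension drops with conditional probability at least
$$\tfrac12\bigl(1-(1-2\delta)^h\bigr)\ge\tfrac14L^{-1/4}.$$
For large $L_0$ we have $w\le mL^{-1/4}/8$. Comparison with a binomial variable and Chernoff's inequality bound the probability for this $J$ by $\exp(-mL^{-1/4}/32)$. The number of sets $J$ is at most
$$(em'/w)^w\le\exp\bigl(mL^{-1/2}\log(2eL^{3/2})\bigr).$$
For large $L_0$, the probability that some interval is not spread is thus at most $N^2\exp(-L^{3/4}/(64\delta))\le N^{-3}$.

\emph{Step 2: an excess of nullity rarely grows.} Condition on the rows up to the end of $W$, and suppose that
\begin{equation}\label{excess}
m<|W|\le m',\qquad W\text{ is spread},\qquad\kappa(W)\ge\kappa(W_1)+2h.
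\end{equation}
Let $K'$ be a complement of $K(W_1)$ in $K(W)$. Then $\dim K'\ge2h$, and restriction to $W_0$ is injective on $K'$. Every subspace of $K'$ of dimension at least $h$ therefore has at least $h$ support points in $W_0$. Since $W$ is spread, it has more than $w$ support points in all.

Generate the set $S\subseteq W$ of the next row by independent rate one Poisson clocks, run for time $-\log(1-2\delta)\ge2\delta$. Consider the subspace of $K'$ that vanishes at the positions chosen so far. It loses one dimension whenever a clock in its support rings. Until it has lost $h$ dimensions, this happens at rate at least $w$. So the dimension $\rho$ of the restriction of $K'$ to $S$ stochastically dominates $\min(h,\operatorname{Poisson}(2\sqrt L))$.

We now use Odlyzko's argument \cite{Od}. Given $S$, choose $\rho$ positions in $S$ whose coordinate functionals on $K'$ are linearly independent, and condition on the second stage at all other positions. The $2^\rho$ remaining outcomes give distinct functionals on $K'$. Hence the next row annihilates $K'$ with probability at most
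$$E2^{-\rho}\le2^{-h}+e^{-\sqrt L}\le2L^{-4}.$$

\emph{Step 3: counting the increases.} Fix a left endpoint and let $W$ grow, one index at a time, up to length $m'$ or until it reaches $N$. Call a step exceptional if \eqref{excess} holds before it and $\kappa$ increases. By Step 2, the probability of at least $h$ exceptional steps is at most
$$\binom{m'}h(2L^{-4})^h\le(4eL^{-7/4})^h\le L^{-h}\le N^{-4},$$
where we used $m'/h\le2L^{9/4}$. Sum this over the left endpoints. If all the intervals are spread, every increase that starts from a value at least $\kappa^*(m)+2h$ is exceptional. This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ends}}]
Theorem \ref{shape} gives both lower bounds, because $\delta\dim\ker X_N\ge g_N(s)$, $g(0+)=\pi^2/6$ and $g>0$ on $[0,e)$. The failure probabilities are summable when $\delta N/\log N\to\infty$.

For the upper bound in (1), fix $\eps>0$ and a large constant $L$. Start from $m_1=\lfloor L/\delta\rfloor$, and put $L_j=\delta m_j$ and $m_{j+1}=\lceil L_jm_j\rceil$. Apply Lemma \ref{step} at each $j$ with $m_j<N$. We have $L_{j+1}\ge L_j^2$, and $L_j\le N$ at these scales. So the sums over these scales satisfy
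$$\sum_jL_j^{-1/4}=O(L^{-1/4}),\qquad\sum_j\log L_j\le2\log N,\qquad\sum_j\frac1{\log L_j}=O(1).$$
Together with Lemma \ref{base}, this shows that with probability $1-O(N^{-2})$,
$$\delta\dim\ker X_N\le\frac{\pi^2}6+\eps+O(L^{-1/4})+O(\delta\log N).$$
Apply the Borel--Cantelli lemma, and then let $\eps\to0$ and $L\to\infty$.

For the upper bound in (2), note that $\lambda_1$ is the order of the pole of $(X_N-t)^{-1}$ at $t=0$. Expand the inverse in powers of the strictly triangular part. Each term corresponds to a path in $\Gamma_N$, with one factor $(a_{ii}\eta_{ii}-t)^{-1}$ for each of its vertices. So $\lambda_1$ is at most the largest number of vertices on a path. For $v=\lceil(e+\eps)\delta N\rceil$,
$$P(\lambda_1\ge v)\le\binom Nv\delta^{v-1}\le N\Bigl(\frac{e\delta N}v\Bigr)^v\le Ne^{-c\delta N},$$
which is summable.
\end{proof}

\subsection{Remarks on the range of $\delta$}\label{sharp}
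\begin{enumerate}
\item The scale $1/\log N$ in Theorem \ref{ends} cannot be enlarged uniformly over fields. Over $\F_2$, a new row annihilates a space $K$ of dimension $\kappa$ with probability
$$2^{-\kappa}\sum_{v\in K}(1-2\delta)^{|\operatorname{supp}v|}\ge2^{-\kappa}.$$
Its diagonal entry vanishes independently with probability at least $1/2$. So the expected size at which the corners reach nullity $\kappa$ is at most $2^{\kappa+1}$, and $\dim\ker X_N\ge(1-o(1))\log_2N$ with probability tending to one. The conclusion of Theorem \ref{ends}(1) therefore fails if $\liminf\delta\log_2N>\pi^2/6$.
\item In that range the limit shape still holds, provided $\delta\to0$. The additional blocks have total size $o(N)$.
\end{enumerate}

\end{document}
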